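# Tight Bounds on Expected Quota Violation for Classified Rank-Maximal and Popular Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study matchings in a bipartite graph of applicants and posts, where applicants rank posts, every vertex has a quota, and every vertex may also put upper quotas on classes of its neighbors. Nasre, Nimbhorkar and Pulath showed that the rank-maximal and popular matching problems are tractable when the classes of each vertex are laminar, and NP-hard in general. We ask how far the class quotas must be relaxed to restore tractability when the classes of each vertex are given as a union of $k$ laminar families.

Let $q$ be the largest vertex quota. We give a deterministic polynomial-time algorithm that outputs a lottery over matchings. Each of these matchings respects all vertex quotas and has a signature at least as good as that of every feasible matching. Each class quota is exceeded by $O(\sqrt{k\log(1+q/k)})$ in expectation, and never by more than $O(\sqrt k\log(2+q/k))$. These bounds do not depend on the size of the graph, the number of ranks or the depth of the families. When applicants have quota one, we obtain the same bounds for a lottery that is at least as popular as every feasible matching.

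Unless $\mathsf P=\mathsf{NP}$, the bound on the expectation is optimal up to an absolute constant for every fixed $k\ge3$ and $q\ge3$. This holds for both problems, even with strict lists of length two and classes only on posts. For $k=2$ and unbounded $q$, we show that no constant bound is possible unless $\mathsf P=\mathsf{NP}$.

## 1 Introduction

An instance consists of a bipartite graph $G=(A\cup P,E)$ on applicants $A$ and posts $P$. Each applicant ranks its neighbors, with ties allowed. Each vertex $u$ has a positive integer quota $q(u)$ and a family $\mathcal C_u$ of subsets of its neighbors, called *classes*. Each class $C$ has an integer quota $q(C)\ge0$. We write $\delta(u)$ for the set of edges at $u$, and identify a class of $u$ with the corresponding subset of $\delta(u)$. The instance is *many-to-one* if all applicants have quota one.

**Definition 1.** A *matching* is a set $M\subseteq E$ with $|M\cap\delta(u)|\le q(u)$ for all $u$. The *excess* of a class $C$ in $M$ is $\max\{0,|M\cap C|-q(C)\}$. A matching is *feasible* if all excesses are zero. A *lottery* is an explicitly listed probability distribution over matchings.

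The *signature* of a matching lists its numbers of edges of rank $1,2,\dots$, and signatures are compared lexicographically. The classified rank-maximal matching problem (CRMM) asks for a feasible matching with the best signature.

In a many-to-one instance, let $\Delta(N,M)$ be the number of applicants who prefer $N$ to $M$ minus the number who prefer $M$ to $N$. Being unmatched is an applicant's worst outcome. The classified popular matching problem asks for a feasible $M$ with $\Delta(N,M)\le0$ for all feasible $N$, if there is one.

A family of sets is *laminar* if any two of its members are nested or disjoint. Nasre, Nimbhorkar and Pulath [20] proved that both problems are solvable in polynomial time when every $\mathcal C_u$ is laminar, and are NP-hard in general.

A laminar family describes one attribute, such as a division into countries, states and districts. A school that also has quotas by subject or by income has several such families at once, and falls on the hard side of this dichotomy. Its number of seats is usually fixed, but it may tolerate a small excess in a class. We ask how large that excess has to be.

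**Definition 2.** An instance has *$k$ hierarchies* if every $\mathcal C_u$ is given as a union of at most $k$ laminar families. The decomposition is part of the input.

**Definition 3.** A lottery is *rank-dominant* if each matching in its support has a signature at least as good as that of every feasible matching. In a many-to-one instance, a lottery is *popular* if a matching $M$ drawn from it satisfies $\mathbb E\,\Delta(N,M)\le0$ for every feasible $N$.

For example, consider a post of quota $2$ with classes $\{a_1,a_2\},\{a_3,a_4\}$ and $\{a_1,a_3\},\{a_2,a_4\}$, each of quota $1$. This post has two hierarchies. If it receives $\{a_1,a_2\}$ or $\{a_3,a_4\}$ with equal probability, the first two classes have expected excess $1/2$ and the other two have none.

### 1.1 Our Contribution

Define
$$\Lambda(k,q)=k\ln(1+q/k),\qquad W(k,q)=\sqrt k\,\ln(2+q/k).$$
All constants hidden by asymptotic notation are absolute.

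**Theorem 1.** *For an instance with $k$ hierarchies, a rank-dominant lottery with the following property can be computed in deterministic polynomial time. Every class of every vertex $u$ has expected excess $O(\sqrt{\Lambda(k,q(u))})$, and has excess $O(W(k,q(u)))$ in every matching of the support.*

Theorem 1 allows quotas and classes on both sides. If a single matching is wanted, any member of the support satisfies the second bound.

**Theorem 2.** *For a many-to-one instance with $k$ hierarchies, a popular lottery with the same two bounds exists and can be computed in deterministic polynomial time.*

The bound on the expected excess is optimal in both parameters.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds for all fixed $k\ge3$ and $q\ge3$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm finds, for every instance with $k$ hierarchies and vertex quotas at most $q$, a rank-dominant lottery in which all expected excesses are below $c_0\sqrt{\Lambda(k,q)}$. The same holds for popular lotteries. Both statements hold even for many-to-one instances with strict lists of length two and classes only on posts.*

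With one hierarchy, CRMM needs no excess at all [20]. A second hierarchy already rules out every constant.

**Theorem 4.** *Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm finds rank-dominant lotteries, or popular lotteries, with expected excesses bounded by a constant on all instances with two hierarchies and unrestricted vertex quotas. This holds even for many-to-one instances with strict lists of length two in which only one post has classes.*

Theorems 1 and 2 follow from a rounding theorem. For a vector $x$ and a set $S$, write $x(S)=\sum_{e\in S}x_e$. A *fractional matching* is a vector $x\in[0,1]^E$ with $x(\delta(u))\le q(u)$ for all $u$.

**Theorem 5.** *Given an instance with $k$ hierarchies and a rational fractional matching $x$, one can compute in deterministic polynomial time a lottery such that, for every class $C$ of every vertex $u$,*

- *(R1) $\mathbb E\,(|M\cap C|-x(C))^2=O(\Lambda(k,q(u)))$, and*
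- *(R2) $\bigl||M\cap C|-x(C)\bigr|=O(W(k,q(u)))$ for every $M$ in the support.*

*In addition, one may require either of the following:*

- *(a) $\Pr[e\in M]=x_e$ for every edge $e$;*
- *(b) $c(M)\ge c\cdot x$ for every $M$ in the support, for a given $c\in\mathbb Q^E$.*

We do not determine the optimal dependence on $k$ of the worst-case excess. The polynomial-time threshold for $k=2$ and fixed $q$ also remains open.

**Related work:** Classifications were introduced for stable matchings by Huang [12]. Sankar, Louis, Nasre and Nimbhorkar [24] proposed the number of laminar families as a measure of non-laminarity. Their results give a $1/(k+1)$-approximation to the largest feasible many-to-one matching, with no excess.

Budish, Che, Kojima and Milgrom [4] showed that one hierarchy on each side can be preserved exactly by a lottery. Akbarpour and Nikzad [1] added soft constraints with Chernoff-type guarantees. Dependent rounding [9] preserves vertex quotas and gives an arbitrary class variance at most $x(C)$. This yields expected excess $O(\sqrt q)$, which agrees with (R1) for $q\le k$. For fixed $k$, (R1) reduces it to $O(\sqrt{\log q})$.

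Additive guarantees are known for rounding inside a single matroid. The bound of Király, Lau and Singh [14] grows with the number of classes containing an element, and hence with the depth of the hierarchies. The bounds of Bansal and Nagarajan [2] grow with the size of the whole instance.

The closest earlier results concern the discrepancy of $k$ permutations of $n$ elements; see [3] for an exposition. This corresponds to dividing $n$ applicants between two posts. Spencer, Srinivasan and Tetali [25] proved the bound $O(\sqrt k\log n)$. Newman, Neiman and Nikolov [21] proved $\Omega(\log n)$ for $k=3$. For root-mean-squared discrepancy, Franks [8] records the bound $O(\sqrt{k\log n})$ and proves it tight for $k=6$.

Theorem 5 obtains such bounds at all vertices of an arbitrary bipartite graph at once, with no violation of vertex quotas and with the local quota in place of $n$. Theorem 3 supplies a matching lower bound in both parameters, and it applies even to algorithms that do not round a relaxation. Related hardness results are due to Charikar, Newman and Nikolov [7] for general discrepancy, and to Olver and Zenklusen [22] for chain-constrained spanning trees.

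**Our technique:** We move a fractional matching along directions that preserve all vertex loads. A vertex with many fractional edges can afford proportionally many extra linear equations on the direction; degree counting of this kind also appears in [23]. We freeze constraints as Lovett and Meka [19] do, and avoid gradients and large eigenvalues as in the deterministic algorithms of [16, 17].

The new point is that each vertex pays for its errors out of its own fractional mass, which is at most its quota. This removes the dependence on the rest of the graph. The lottery is then obtained by the method of Carr and Vempala [6].

For hardness, we place copies of a gap instance at the nodes of a tree. We arrange three chains of classes so that a combination of their counts is a martingale along a random path. Every defect contributes to its increments, and a satisfying assignment leaves every class exactly at its quota. The tree is of the Haar type used in [15, 18], and martingales were used for permutation lower bounds in [8]. Mixing defects with a dense matrix follows [7].

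*Organization of the paper:* Section 2 describes the structure kept at each vertex. Section 3 gives the algorithm and proves Theorems 5 and 1. Section 4 treats popularity, and Section 5 proves the lower bounds.

## 2 Classifications with $k$ hierarchies

### 2.1 Construction of the blocks

We first make every *load* $x(\delta(u))$ an integer. Add a dummy post adjacent to all applicants and a dummy applicant adjacent to all posts. Give the new edge at an original vertex $u$ the value $\lceil x(\delta(u))\rceil-x(\delta(u))$. Both dummy loads are now congruent to $-x(E)$ modulo $1$, so one further edge between the dummies makes them integral too.

The dummies have no classes, and their quotas are large enough for their loads. New edges lie in no class and have $c_e=0$. They are deleted from the output. Let $m$ be the number of edges after this step.

For each of the $k$ hierarchies of $u$, fix a linear order of $\delta(u)$ in which every class of that hierarchy is an interval. A depth-first traversal of the laminar family gives such an order. If $u$ has fewer than $k$ hierarchies, the remaining orders are arbitrary.

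An edge is *free* if $0<x_e<1$. The algorithm changes only free edges and preserves all loads. Let $d_u$ be the current number of free edges at $u$. Since loads are integers, $d_u\ne1$. Put
$$V_u(x)=\sum_{e\in\delta(u)}x_e(1-x_e),\qquad\text{so that}\qquad V_u(x)\le\min\{q(u),d_u\}.$$
Writing $z_u$ for the restriction of a vector $z$ to the edges at $u$, we have
$$V_u(x+z)=V_u(x)+\nabla V_u(x)\cdot z-\|z_u\|^2. \tag{1}$$

**Epochs.** Call $u$ *large* if $d_u\ge32$, and *small* otherwise. The time during which $u$ is large is divided into *epochs*. Let $F$ be the set of free edges at $u$ when an epoch starts, and call $d=|F|$ the *size* of the epoch. The epoch ends as soon as $d_u\le d/2$ or $u$ becomes small. If $u$ is still large, a new epoch starts. Thus each epoch has at most half the size of the previous one.

**Blocks.** Let $L$ be the power of two with $192k\le L<384k$. At the start of an epoch, set
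$$\lambda=\frac{d}{64\min\{q(u),d\}}.$$
For each of the $k$ orders and each $\ell\in\{1,2,4,\dots\}$ with $\ell\le d$, cut $F$ from the left into $\lfloor d/\ell\rfloor$ *blocks* of $\ell$ consecutive edges, ignoring the remainder. Blocks from different orders are treated as distinct. A block $J$ of length $\ell$ has:

- a *threshold* $\theta_J$, the integer power of two with $\ell/\lambda\le\theta_J^2<4\ell/\lambda$;
- a *counter* $n_J$, initially $\max\{0,\,2\log_2(L/\ell)\}$;
- an *anchor* $r_J$, initially $x(J)$.

Let $t_J=(x(J)-r_J)/\theta_J$. Whenever $|t_J|$ reaches $1$, the block is *reset*: its counter drops by one and its anchor becomes $x(J)$. A block with counter $0$ is *frozen*, and the algorithm keeps $x(J)$ fixed for the rest of the epoch. In particular, all blocks of length at least $L$ are frozen from the start.

The potential of $u$ during the epoch is
$$\Gamma_u=\sum_J2^{-n_J}(1+t_J^2)+\lambda V_u(x).$$
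A reset does not change $\Gamma_u$.

### 2.2 Properties of the blocks

**Lemma 1.** *At the start of an epoch of size $d$, we have $\Gamma_u\le d/32$.*

*Proof.* There are at most $kd/\ell$ blocks of length $\ell$, and each contributes $\min\{1,(\ell/L)^2\}$. Summing over powers of two, the blocks contribute at most
$$\frac{kd}{L}\Bigl(\sum_{\ell<L}\frac\ell L+\sum_{\ell\ge L}\frac L\ell\Bigr)\le\frac{3kd}{L}\le\frac d{64}.$$
Also $\lambda V_u\le d/64$ by the choice of $\lambda$. ∎

**Lemma 2.** *Suppose that $x$ moves inside the unit cube, that only free edges change, and that resets and frozen blocks are respected. Then, for each class $C$ of $u$, the value $x(C)$ changes by $O(W(k,q(u)))$ in total.*

*Proof.* Write $q=q(u)$. Once $u$ is small, fewer than $32$ of its edges can change, so the remaining change is less than $32$.

Consider an epoch of size $d$, and put $\rho_d=\min\{1,q/d\}$. A block of length $\ell$ has $\theta_J<16\sqrt{\rho_d\ell}$. During the epoch, $x(J)$ changes by at most $\theta_J$ times the initial counter of $J$.

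The set $C\cap F$ is the difference of two prefixes of one of the orders on $F$. By the binary expansion of its length, each prefix is a disjoint union of blocks, at most one of each length. Hence $x(C)$ changes during the epoch by at most
$$64\sqrt{\rho_d}\sum_{\ell\le d,\ \ell<L}\sqrt\ell\,\log_2(L/\ell).$$

Fix $\ell=L/2^i$ with $i\ge1$, and let $h=\max\{0,\log_2(q/L)\}$. At most $i+h+1$ epochs have $\ell\le d\le\max\{q,L\}$. Over the epochs with $d>\max\{q,L\}$, the values $\sqrt{\rho_d}$ sum to at most $\sum_{j\ge0}2^{-j/2}<4$. The change over all epochs is therefore at most
$$64\sqrt L\sum_{i\ge1}2^{-i/2}\,i\,(i+h+5)=O\bigl(\sqrt k\,(1+h)\bigr)=O(W(k,q)).\qquad∎$$

**Lemma 3.** *Given a rational positive semidefinite quadratic form $Q$ and a rational $\tau>0$, one can compute in polynomial time a rational subspace of codimension at most $\operatorname{tr}(Q)/\tau$ on which $Q(y)\le\tau\|y\|^2$.*

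*Proof.* Diagonalize the form $Q(y)-\tau\|y\|^2$ by symmetric Gaussian elimination over $\mathbb Q$. By Sylvester's law of inertia, the number of positive diagonal entries equals the number of eigenvalues of $Q$ above $\tau$. This number is at most $\operatorname{tr}(Q)/\tau$. Take the span of the other basis vectors. ∎

From now on each class has a rational weight $w_C\ge0$, and $w_u=\sum_{C\in\mathcal C_u}w_C$. Let $B=16\cdot1536$. We regard vectors in $\mathbb R^F$ as being zero outside $F$.

**Lemma 4.** *Suppose that $u$ is in an epoch of size $d$ and $\Gamma_u\le d/16$. One can compute a rational subspace $Y_u\subseteq\mathbb R^F$ of codimension at most $d/8$ such that every $y\in Y_u$ satisfies:*

1. *$y(J)=0$ for every frozen block $J$;*
2. *$\sum_J2^{-n_J}\,y(J)^2/\theta_J^2\le\lambda\|y\|^2$;*
3. *$\sum_{C\in\mathcal C_u}w_C\,y(C)^2\le B\,w_u\dfrac{k}{k+d}\,\|y\|^2$.*

*Proof.* Impose one equation for each frozen block. The part of the form in (2) that comes from the other blocks has trace
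$$\sum_{J\text{ not frozen}}2^{-n_J}|J|/\theta_J^2\ \le\ \lambda\sum_{J\text{ not frozen}}2^{-n_J}.$$
Apply Lemma 3 to it with $\tau=\lambda$. A frozen block has $2^{-n_J}=1$, so (1) and (2) together cost at most $\sum_J2^{-n_J}\le\Gamma_u\le d/16$ dimensions.

For (3), assume $w_u>0$. Each prefix of an order on $F$ consists of blocks of length $L$, which are frozen, and fewer than $L$ further edges. Hence for each class $C$ there is a vector $g_C\in\{0,\pm1\}^F$, with at most $\min\{d,2L\}$ nonzero entries, such that $y(C)=g_C\cdot y$ whenever (1) holds. The form $\sum_Cw_C(g_C\cdot y)^2$ has trace at most
$$w_u\min\{d,2L\}\le768\,w_u\min\{d,k\}\le1536\,w_u\frac{kd}{k+d}.$$
Lemma 3 with $\tau=Bw_uk/(k+d)$ gives (3) at the cost of at most $d/16$ further dimensions. ∎

## 3 Algorithm for non-laminar CRMM

Algorithm 1 takes a fractional matching $x^0$, an objective $c$ and class weights $w$. It returns one matching with small weighted squared error. It uses the global potential
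$$\Psi(x)=\sum_Cw_C\bigl(x(C)-x^0(C)\bigr)^2+B\sum_uw_u\,k\ln\Bigl(1+\frac{V_u(x)}k\Bigr),$$
whose gradient is rational at rational points.

Put $T=m+16km\log_2L$ and $\eta=1/(mT)$. For a large vertex $u$, take the gradient of $\Gamma_u$ in the coordinates $F$, with counters and anchors held fixed. Let $\gamma_u$ be this gradient with each entry rounded to the nearest multiple of $\eta$. The rounding serves only to control bit lengths.

> **Algorithm 1: Rounding with $k$ hierarchies**
>
> 1. Add the dummy vertices, set $x=x^0$, and start an epoch at every large vertex.
> 2. While some vertex is large:
>    - (a) Compute $Y_u$ and $\gamma_u$ for every large $u$.
>    - (b) Find a nonzero integer vector $y$, supported on the free edges, such that $c\cdot y=0$, $\ y(\delta(u))=0$ for every $u$, and $y_u\in Y_u$ and $\gamma_u\cdot y_u=0$ for every large $u$.
>    - (c) If $\nabla\Psi(x)\cdot y>0$, replace $y$ by $-y$.
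>    - (d) Replace $x$ by $x+\alpha y$, for the least $\alpha>0$ at which a free edge becomes integral or some block has $|t_J|=1$.
>    - (e) Reset all blocks with $|t_J|=1$. End and start epochs as required.
> 3. Among the $0/1$ vectors that have the same loads as $x$ and agree with $x$ on the non-free edges, find one that maximizes $c$. Delete the dummy edges and return it.

**Lemma 5.** *The loop runs at most $T$ times. The inequality $\Gamma_u\le d/16$ holds throughout every epoch, and the vector $y$ of Step 2(b) always exists.*

*Proof.* Each iteration makes an edge integral or lowers a counter. An epoch of size $d$ has at most $2kd$ blocks, each with counter at most $2\log_2L$. The sizes of all epochs sum to at most $\sum_u2|\delta(u)|=4m$. So there are at most $T$ iterations.

We prove the bound on $\Gamma_u$ by induction. Let $z=\alpha y$ be a step, so that $|z_e|\le1$ for all $e$. By equation (1), the step changes $\Gamma_u$ by
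$$\nabla\Gamma_u\cdot z_u+\sum_J2^{-n_J}\frac{z(J)^2}{\theta_J^2}-\lambda\|z_u\|^2.$$
By Lemma 4(2) and $\gamma_u\cdot z_u=0$, this is at most $(\nabla\Gamma_u-\gamma_u)\cdot z_u\le\eta m=1/T$. Lemma 1 now gives $\Gamma_u\le d/32+1\le d/16$.

Finally, the system in Step 2(b) is homogeneous and has $\sum_ud_u/2$ unknowns. A small vertex with $d_u>0$ contributes one equation and has $d_u/2\ge1$. A large vertex contributes at most $d/8+2$ equations and has $d_u/2>d/4\ge d/8+4$. There is one further equation, $c\cdot y=0$, and there is at least one large vertex. So the unknowns outnumber the equations. ∎

**Lemma 6.** *No iteration increases $\Psi$.*

*Proof.* Let $z$ be a step from $x$. We claim that every vertex $u$ satisfies
$$\sum_{C\in\mathcal C_u}w_C\,z(C)^2\le B\,w_u\frac{k}{k+V_u(x)}\|z_u\|^2. \tag{2}$$
For large $u$, this follows from Lemma 4(3) and $V_u\le d$. For small $u$, Cauchy–Schwarz gives $z(C)^2\le32\|z_u\|^2$, while $k/(k+V_u)\ge1/33$ and $B\ge32\cdot33$.

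The function $v\mapsto k\ln(1+v/k)$ is concave, with derivative $k/(k+v)$. Together with (1), this gives
$$\Psi(x+z)\le\Psi(x)+\nabla\Psi(x)\cdot z+\sum_u\Bigl(\sum_{C\in\mathcal C_u}w_Cz(C)^2-Bw_u\frac k{k+V_u(x)}\|z_u\|^2\Bigr).$$
The linear term is nonpositive by Step 2(c), and the sum is nonpositive by (2). ∎

For a class $C$ of $u$, write $\operatorname{err}_C(M)=|M\cap C|-x^0(C)$. Fix an integer $\beta_C\ge2B\Lambda(k,q(u))+2048$ with $\beta_C=O(\Lambda(k,q(u)))$. This is possible because $\Lambda\ge\ln2$.

**Lemma 7.** *Algorithm 1 returns a matching $M$ that satisfies (R2), has $c(M)\ge c\cdot x^0$, and has*
$$\sum_Cw_C\operatorname{err}_C(M)^2\le\sum_Cw_C\beta_C.$$

*Proof.* Let $x$ be the vector at the end of the loop. It has the initial integral loads, and $c\cdot x=c\cdot x^0$. Consider the points of the unit cube that have these loads and agree with $x$ on the non-free edges. They form an integral polytope, because the graph is bipartite. So Step 3 finds a matching $M$ with $c(M)\ge c\cdot x^0$. Lemma 2 gives (R2).

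Step 3 changes each class count by less than $32$. By Lemma 6,
$$\sum_Cw_C\operatorname{err}_C(M)^2\le2\Psi(x)+2048\sum_Cw_C\le2\Psi(x^0)+2048\sum_Cw_C.$$
Since $V_u(x^0)\le q(u)$, we have $\Psi(x^0)\le B\sum_uw_u\Lambda(k,q(u))$. ∎

**Running time:** There are at most $T$ iterations, and Step 3 is a flow computation, so it remains to bound bit lengths. The system in Step 2(b) depends only on $c$, $w$, the set of free edges, the blocks with their counters and thresholds, and the vectors $\gamma_u$. The entries of $\gamma_u$ are polynomially bounded multiples of $\eta$. So $y$ can be chosen with polynomial bit length, independently of the bit length of the current $x$.

All thresholds are powers of two that are at least $1/m$. Take a common denominator of all possible thresholds and of all points visited so far. It is also a denominator of the anchors. Step 2(d) multiplies it by one integer of the form $|y_e|$ or $|y(J)|$. Bit lengths therefore grow additively and stay polynomial.

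### 3.1 Rank-dominance of the output

*Proof of Theorem 5.* Set $x^0=x$. For (a), let $\mathcal M$ be the set of matchings that satisfy (R2) with the constant of Lemma 2. For $M\in\mathcal M$, define
$$v_M=\bigl(x-\mathbf 1_M,\ (\operatorname{err}_C(M)^2-\beta_C)_C\bigr).$$
Consider the following system in the unknowns $(c,w)$:
$$w\ge0,\qquad (c,w)\cdot v_M\ge1\quad\text{for all }M\in\mathcal M.$$
For every rational $(c,w)$ with $w\ge0$, Lemma 7 finds an $M\in\mathcal M$ with $(c,w)\cdot v_M\le0$. So the system is infeasible, and Algorithm 1 gives a polynomial-time separation oracle for it.

The ellipsoid method therefore produces an infeasible subsystem of polynomial size [10, Chapter 6]. By Farkas' lemma, some convex combination of the vectors $v_M$ in this subsystem has first part zero and second part nonpositive. A linear program finds it. This combination is a lottery that satisfies (a), (R1) and (R2).

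For (b), keep $c$ fixed, restrict $\mathcal M$ to matchings with $c(M)\ge c\cdot x$, and drop the first part of $v_M$. The same argument applies with $w$ as the only unknown. ∎

Let $\mathcal P$ be the polytope of fractional matchings with $x(C)\le q(C)$ for all classes. It contains every feasible matching. For $x\in\mathcal P$, the excess of $C$ in $M$ is at most $\bigl||M\cap C|-x(C)\bigr|$. So (R1) and (R2) imply the two excess bounds of Theorem 1.

*Proof of Theorem 1.* Let $r$ be the largest rank, and give an edge of rank $i$ the value $c_e=(|E|+1)^{r-i}$. Comparing matchings by $c$ is then the same as comparing their signatures. Maximize $c$ over $\mathcal P$ and apply Theorem 5(b) to the optimum. ∎

## 4 Classified popular lotteries

We apply the minimax argument of Kavitha, Mestre and Nasre [13] to the relaxation $\mathcal P$, and then round.

*Proof of Theorem 2.* Let $\bot$ stand for being unmatched, and put $x_{a,\bot}=1-x(\delta(a))$. Let $\operatorname{vote}_a(p,p')$ be $1$, $0$ or $-1$ according as $a$ finds $p$ better than, tied with, or worse than $p'$. Define
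$$\Delta(z,x)=\sum_{a\in A}\ \sum_{p,p'}z_{a,p}\,x_{a,p'}\operatorname{vote}_a(p,p'),$$
where $p$ and $p'$ range over the neighbors of $a$ and $\bot$. This extends the earlier definition, is affine in each argument, and has $\Delta(z,z)=0$. By the minimax theorem,
$$\min_{x\in\mathcal P}\max_{z\in\mathcal P}\Delta(z,x)=\max_{z\in\mathcal P}\min_{x\in\mathcal P}\Delta(z,x)\le0.$$
Replacing the inner maximization on the left by its dual gives a linear program of polynomial size for a minimizer $x$. Apply Theorem 5(a) to $x$. For every feasible $N$, we get $\mathbb E\,\Delta(N,M)=\Delta(\mathbf 1_N,x)\le0$. ∎

## 5 Hardness for non-laminar classifications

We reduce from the following gap problem.

**Set splitting** (Guruswami [11], in the bounded-occurrence form used in [7]). *There are constants $b$ and $\varepsilon_0>0$ for which the following is NP-hard. Given a family of $4$-element sets of variables, with each variable in at most $b$ sets, distinguish between:*

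- *YES: some $\pm1$ assignment gives every set sum zero;*
- *NO: every $\pm1$ assignment gives at least an $\varepsilon_0$ fraction of the sets a nonzero sum.*

We also use Burkholder's inequality [5, Theorem 3.1]. If $\xi_1,\dots,\xi_D$ are martingale differences with sum $f$, then for all $\tau>0$,
$$\tau\Pr\Bigl[\sum_t\xi_t^2>\tau^2\Bigr]\le3\,\mathbb E|f|.$$

**Lemma 8.** *Let $a,\zeta>0$. If martingale differences $\xi_1,\dots,\xi_D$ satisfy $\Pr[\xi_t^2\ge a]\ge\zeta$ for each $t$, then their sum $f$ has $\mathbb E\max\{f,0\}\ge\zeta^{3/2}\sqrt{aD}/24$.*

*Proof.* The number of indices with $\xi_t^2\ge a$ is at most $D$ and has mean at least $\zeta D$. So it is at least $\zeta D/2$ with probability at least $\zeta/2$. Apply Burkholder's inequality with $\tau=\sqrt{\zeta aD}/2$. Since $\mathbb Ef=0$, we have $\mathbb E\max\{f,0\}=\mathbb E|f|/2$. ∎

### 5.1 Balanced instances and hexagons

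Call a many-to-one instance *balanced* if:

- each applicant has a strict list of two posts and no classes;
- no post occurs both as a first choice and as a second choice;
- each post has quota half its degree, and each class has quota half its size.

Call a matching *complete* if it matches all applicants. The post quotas of a balanced instance sum to $|A|$, so a complete matching fills every post.

Encode a complete matching by setting $z_a=1/2$ if $a$ gets its first choice, and $z_a=-1/2$ otherwise. Then $z$ sums to zero over the neighbors of each post. A class $C$ of a first-choice post has excess $\max\{0,z(C)\}$.

**Lemma 9.** *Suppose that a balanced instance has a complete matching $M^*$ that meets every class quota with equality. Then every rank-dominant lottery and every popular lottery is supported on complete matchings.*

*Proof.* No matching has more than $|A|/2$ edges of either rank, and $M^*$ attains both bounds. This proves the claim for rank-dominant lotteries.

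Send every applicant to its other post to obtain $\overline M^*$, which is also feasible. Suppose that a matching $M$ gives $n_1$ applicants their first choice, gives $n_2$ their second, and leaves $n_0$ unmatched. Then
$$\Delta(M^*,M)+\Delta(\overline M^*,M)=-n_1+n_2+2n_0=|A|-2n_1+n_0\ge n_0.$$
A popular lottery therefore has $\mathbb E\,n_0=0$. ∎

We now turn a set splitting instance into a *hexagon system*. For each occurrence of a variable in a set, create a *hexagon* with six *ports* $(i,j)$, where $i,j\in\{0,1,2\}$ and $i\ne j$. Let $n$ be the number of hexagons.

The ports $(0,1),(1,2),(2,0)$ are *positive*, and the other three are *negative*. The *type* of a port is $i+j\in\{1,2,3\}$. Each value of $i$, each value of $j$ and each type belongs to exactly one positive and one negative port. Joining ports that have equal $i$ or equal $j$ gives a $6$-cycle with alternating signs.

Partition the ports into *groups* as follows.

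1. Arrange the hexagons of each variable cyclically. The positive type-1 port of each hexagon forms a group with the negative type-1 port of the next.
2. For each set, the four positive type-2 ports of its hexagons form a group. The four negative type-2 ports form another.
3. The two type-3 ports of each hexagon form a group.

A *labeling* $z$ gives each port a value $\pm1/2$ so that every group sums to zero. A hexagon is *regular* if its positive ports all have one value and its negative ports all have the other. Otherwise it is *defective*. Let $\varepsilon=\varepsilon_0/(4b)$.

**Lemma 10.** *In the YES case, some labeling has no defective hexagon. In the NO case, every labeling has at least $\varepsilon n$ defective hexagons.*

*Proof.* In the YES case, give each positive port half the value of its variable, and each negative port the opposite value.

Now take any labeling. If all hexagons of a variable are regular, the type-1 groups force all their positive ports to have the same value. Assign twice that value to the variable, and assign the other variables arbitrarily. By the type-2 groups, a set can have a nonzero sum only if one of its variables has a defective hexagon. Each defective hexagon thus accounts for at most $b$ sets, and there are $n/4$ sets. ∎

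### 5.2 Three or more hierarchies

Give port $(i,j)$ the three positions
$$\alpha=2i,\qquad\mu=i+j+4,\qquad\omega=2j+8.$$
Thus $\mu$ is the midpoint of $\alpha$ and $\omega$. For a labeled hexagon and an integer $r$, define its *profile*
$$\varphi(r)=\sum_{\text{ports}}z\cdot\bigl(\mathbf 1[\alpha\le r]-2\cdot\mathbf 1[\mu\le r]+\mathbf 1[\omega\le r]\bigr).$$

**Lemma 11.** *The profile takes values in $\{-3,\dots,3\}$, vanishes outside $\{0,\dots,11\}$, and sums to zero. The profile of a defective hexagon is not identically zero.*

*Proof.* The bracket equals $1$ on $[\alpha,\mu)$, equals $-1$ on $[\mu,\omega)$, and equals $0$ elsewhere. The two intervals have the same length. This gives the support, the zero sum and $|\varphi|\le3$.

The positions $\alpha\in\{0,2,4\}$, $\mu\in\{5,6,7\}$ and $\omega\in\{8,10,12\}$ are nine distinct numbers, and each belongs to exactly one pair of ports. At such a position, $\varphi$ jumps by $1$ or $-2$ times the sum of the two labels. Hence $\varphi$ is integral. If $\varphi$ vanishes, all these pair sums vanish. The labels then alternate around the $6$-cycle, and the hexagon is regular. ∎

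**Lemma 12.** *If $\kappa\ge1$ and $1\le s\le\max\{1,\kappa/1024\}$, there is a matrix $\sigma\in\{0,1\}^{\kappa\times s}$ with the following property. For every $y\in\{-3,\dots,3\}^s$, at least $\kappa/16$ rows $g$ satisfy $|(\sigma y)_g|\ge\|y\|/4$.*

*Proof.* For $s=1$, take the all-ones column. Otherwise choose $\sigma$ uniformly at random and fix $y\ne0$. A coordinate of $\sigma y$ has the form $(\sum_\nu y_\nu+Z)/2$, where $Z$ is a sum of the $y_\nu$ with independent uniform signs.

We have $\mathbb EZ^2=\|y\|^2$ and $\mathbb EZ^4\le3\|y\|^4$. The Paley–Zygmund inequality gives $\Pr[|Z|\ge\|y\|/2]\ge3/16$. Since $Z$ is symmetric, each row succeeds with probability at least $3/32$. By Hoeffding's inequality, the probability that fewer than $\kappa/16$ rows succeed is at most $e^{-\kappa/512}$. Finally, $7^se^{-\kappa/512}<1$. ∎

Fix $k\ge3$ and $q\ge3$. Set
$$\kappa=\lfloor k/3\rfloor,\qquad s=\min\bigl\{\max\{1,\lfloor\kappa/1024\rfloor\},\ \lfloor q/3\rfloor\bigr\},$$
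and fix a matrix $\sigma$ as in Lemma 12. Let $D\ge1$ be the largest integer with $3s(12^D-1)/11\le q$.

We have $s\le k$, $s=\Omega(\min\{k,q\})$ and $12^{D+1}>1+q/s$. For $q\ge k$, these give $sD=\Omega(k\ln(1+q/k))$. For $q<k$, they give $sD=\Omega(q)$, while $\Lambda(k,q)\le q$. In both cases,
$$sD=\Omega(\Lambda(k,q)). \tag{3}$$

Take the complete $12$-ary tree of depth $D$, and number its leaves from left to right starting at $0$. For an internal node $v$ and $0\le r\le11$, let $\operatorname{pos}(v,r)$ be the first leaf below child $r$ of $v$. Let $\operatorname{pos}(v,12)$ be one more than the last leaf below $v$. For every internal node $v$ and every $\nu\in\{1,\dots,s\}$, take a separate copy $(v,\nu)$ of the hexagon system.

**Applicants:** There is one applicant for each port of each copy.

**Posts:** There is a *main post* $p_H$ for each of the $n$ hexagons $H$ of the original system. There is a *group post* for each group of each copy.

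**Preferences of applicants:** An applicant that comes from a copy of hexagon $H$ ranks $p_H$ first and the post of its group second.

**Quotas and classifications of posts:** Each post has quota half its degree. This is $1$ or $2$ for a group post, and $3s(12^D-1)/11\le q$ for a main post. Only main posts have classes.

Let $g$ be a row of $\sigma$, and let applicant $a$ come from a port with positions $\alpha,\mu,\omega$ in copy $(v,\nu)$. Set
$$\bigl(\alpha_g(a),\mu_g(a),\omega_g(a)\bigr)=\begin{cases}\bigl(\operatorname{pos}(v,\alpha),\operatorname{pos}(v,\mu),\operatorname{pos}(v,\omega)\bigr)&\text{if }\sigma_{g\nu}=1,\\(0,0,0)&\text{if }\sigma_{g\nu}=0.\end{cases}$$
For every row $g$ and every leaf $\ell$, the post $p_H$ has the following classes of its neighbors:
$$X_{Hg\ell}=\{a:\alpha_g(a)\le\ell\},\qquad Y_{Hg\ell}=\{a:\mu_g(a)>\ell\},\qquad Z_{Hg\ell}=\{a:\omega_g(a)\le\ell\}.$$
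Each class has quota half its size. This is an integer, because each class is a disjoint union of pairs, each consisting of a positive and a negative port of one hexagon in one copy.

The classes of a post form $3\kappa\le k$ chains, and a chain is laminar. The instance is balanced and can be built in polynomial time.

**Lemma 13.** *In the YES case, some complete matching meets every class quota with equality. In the NO case, every lottery over complete matchings has a class with expected excess at least $\zeta^2\sqrt{sD}/96$, where $\zeta=\varepsilon/384$.*

*Proof.* In the YES case, use a labeling without defects in every copy, and give an applicant its first choice exactly when its label is $1/2$. Every group post receives half of its neighbors. Each of the pairs above sums to zero, so every class and every main post is also exactly at its quota.

In the NO case, fix a complete matching with encoding $z$. The group posts are full, so $z$ is a labeling of each copy. Let $\varphi_{Hv\nu}$ be the profile of hexagon $H$ in copy $(v,\nu)$.

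Choose $H$, $g$ and $\ell$ independently and uniformly, and put
$$f=z(X_{Hg\ell})+2z(Y_{Hg\ell})+z(Z_{Hg\ell}).$$
Since $z$ sums to zero over the neighbors of $p_H$,
$$f=\sum_{a\text{ adjacent to }p_H}z_a\bigl(\mathbf 1[\alpha_g(a)\le\ell]-2\cdot\mathbf 1[\mu_g(a)\le\ell]+\mathbf 1[\omega_g(a)\le\ell]\bigr).$$
An applicant of copy $(v,\nu)$ contributes zero unless $\sigma_{g\nu}=1$ and $\ell$ lies below $v$. Let $v_1,\dots,v_D$ be the internal nodes on the path from the root to $\ell$, and let $r_t$ be the child taken at $v_t$. Then
$$f=\sum_{t=1}^D\xi_t,\qquad\text{where}\quad\xi_t=\sum_{\nu=1}^s\sigma_{g\nu}\,\varphi_{Hv_t\nu}(r_t).$$
Given $H$, $g$ and $r_1,\dots,r_{t-1}$, the child $r_t$ is uniform. Profiles sum to zero, so the $\xi_t$ are martingale differences.

Fix $t$ and condition on $v_t=v$. We consider the choices of $H$, $r_t$ and $g$ in turn.

- By Lemma 10, the expected number of $\nu$ for which $H$ is defective in copy $(v,\nu)$ is at least $\varepsilon s$. So this number is at least $\varepsilon s/2$ with probability at least $\varepsilon/2$.
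- For such an $H$, Lemma 11 gives a child $r$ for which the integer vector $y=(\varphi_{Hv\nu}(r))_\nu$ has at least $\varepsilon s/24$ nonzero entries. We have $r_t=r$ with probability $1/12$.
- In that event, Lemma 12 gives $\xi_t^2\ge\|y\|^2/16\ge\zeta s$ with probability at least $1/16$ over $g$.

Hence $\Pr[\xi_t^2\ge\zeta s]\ge\zeta$, and Lemma 8 gives $\mathbb E\max\{f,0\}\ge\zeta^2\sqrt{sD}/24$.

Now pick one of $X_{Hg\ell}$, $Y_{Hg\ell}$, $Z_{Hg\ell}$ with probabilities $1/4$, $1/2$, $1/4$. The average excess of this random class is at least $\frac14\mathbb E\max\{f,0\}$. Its distribution does not depend on the matching. Averaging over a lottery therefore proves the lemma. ∎

*Proof of Theorem 3.* By (3), there is an absolute constant $c_0>0$ with $c_0\sqrt{\Lambda(k,q)}\le\zeta^2\sqrt{sD}/96$. Run the supposed algorithm on the instance above. Accept if its lottery uses only complete matchings and all expected excesses are below $\zeta^2\sqrt{sD}/96$. By Lemmas 9 and 13, we accept in the YES case and reject in the NO case. ∎

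### 5.3 Two hierarchies

*Proof of Theorem 4.* Number the hexagons $0,\dots,n-1$. Give port $(i,j)$ of hexagon $h$ the two positions $\alpha=5h+2-i$ and $\omega=5h+3+j$. For a labeling $z$ and $0\le r<5n$, let $\psi(r)$ be the sum of the labels of all ports with $\alpha\le r<\omega$.

The length $\omega-\alpha=1+i+j$ is constant on each group, so $\sum_r\psi(r)=0$. The values $\psi(5h),\dots,\psi(5h+4)$ are the label sums over the ports of hexagon $h$ that satisfy, respectively,
$$i=2,\qquad i\ge1,\qquad\text{no condition},\qquad j\ge1,\qquad j=2.$$
These values are integers. If all five vanish, then every pair of ports with equal $i$ or equal $j$ sums to zero, and the hexagon is regular. In the NO case, Lemma 10 therefore gives $|\psi(r)|\ge1$ for at least an $\varepsilon/5$ fraction of the values $r$.

Take the complete $5n$-ary tree of depth $D$, with one copy of the system at each internal node, and define $\operatorname{pos}$ as before. Build a balanced instance as in Section 5.2, but with a single main post that every applicant ranks first. For an applicant from node $v$, write $\alpha(a)=\operatorname{pos}(v,\alpha)$ and $\omega(a)=\operatorname{pos}(v,\omega)$. The main post has the two chains
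$$X_\ell=\{a:\alpha(a)\le\ell\},\qquad Y_\ell=\{a:\omega(a)>\ell\}.$$
These classes are again unions of positive–negative pairs. So in the YES case some complete matching meets all class quotas with equality.

For a complete matching, $X_\ell\cup Y_\ell=A$ and $z(A)=0$. With $\psi_v$ denoting the function $\psi$ of the copy at $v$, we obtain
$$z(X_\ell)+z(Y_\ell)=z(X_\ell\cap Y_\ell)=\sum_{t=1}^D\psi_{v_t}(r_t). \tag{4}$$
For a uniform leaf $\ell$, the terms on the right are martingale differences. In the NO case, Lemma 8 applies with $a=1$ and $\zeta=\varepsilon/5$. Thus every lottery over complete matchings has a class with expected excess $\Omega(\sqrt D)$.

For each constant $D$ the instance has polynomial size. Taking $D$ large enough and using Lemma 9 as before proves the theorem. ∎

**Remark (optimality of the rounding).** Fix any NO instance and let $x\equiv1/2$. A lottery with marginals $x$ uses only complete matchings. So Lemma 13 shows, with no complexity assumption, that (R1) in Theorem 5(a) is optimal for all $k\ge3$ and $q\ge3$.

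In the construction with two hierarchies, the largest quota is at most $(5n)^D$. For a fixed NO instance we may thus take $D=\Omega(\log q)$, which extends the optimality of (R1) to $k=2$. Moreover, every internal node has a child with $\psi\ge1$. Following these children in (4) gives a class with excess at least $D/2$. Hence (R2) has the optimal dependence on $q$ for every fixed $k\ge2$.

**Remark (discrepancy of permutations).** The same idea shows that, for $6\le k\le n$, there are $k$ permutations of $n$ elements whose prefixes have discrepancy $\Omega(\sqrt{k\log(1+n/k)})$. This exceeds the lower bounds $\Omega(\sqrt k)$ and $\Omega(\log n)$ when $k=\omega(\log n)$ and $k=o(n)$.

Let $\kappa$ be the largest power of two that is at most $k/6$, and let $S$ be a Hadamard matrix of order $\kappa$. Take the complete binary tree of depth $D=\lfloor\log_2(1+n/\kappa)\rfloor$, with $\kappa$ elements $(v,\nu)$ at each internal node $v$.

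For a row $g$ and a sign $\tau$, give $(v,\nu)$ the triple $(\operatorname{pos}(v,0),\operatorname{pos}(v,1),\operatorname{pos}(v,2))$ if $S_{g\nu}=\tau$. Give all other elements, including unused ones, the triple $(0,0,0)$. Sorting by each coordinate gives $6\kappa\le k$ permutations in total.

Fix a $\pm1$ coloring $\chi$, and let $\chi_v$ be its restriction to the elements at $v$. For a leaf $\ell$, combine the three prefixes of values at most $\ell$ with coefficients $1,-2,1$. Subtracting the result for $\tau=-1$ from the result for $\tau=1$ gives $\sum_t\pm(S\chi_{v_t})_g$, where the signs record the turns of the path to $\ell$. Over uniform $g$ and $\ell$, this sum has mean square $\kappa D$. Some prefix therefore has imbalance at least $\sqrt{\kappa D}/8$.

## References

1. M. Akbarpour and A. Nikzad. Approximate random allocation mechanisms. *Review of Economic Studies* 87, 2020.
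2. N. Bansal and V. Nagarajan. Approximation-friendly discrepancy rounding. IPCO 2016. arXiv:1512.02254.
3. N. Bansal and A. Nikolov. *Discrepancy Theory: An Algorithmic and Geometric Perspective*. arXiv:2608.00140, 2026.
4. E. Budish, Y.-K. Che, F. Kojima and P. Milgrom. Designing random allocation mechanisms: theory and applications. *American Economic Review* 103, 2013.
5. D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability* 1, 1973.
6. R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms* 20, 2002.
7. M. Charikar, A. Newman and A. Nikolov. Tight hardness results for minimizing discrepancy. SODA 2011.
8. C. Franks. A simplified disproof of Beck's three permutations conjecture and an application to root-mean-squared discrepancy. arXiv:1811.01102, 2018.
9. R. Gandhi, S. Khuller, S. Parthasarathy and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *Journal of the ACM* 53, 2006.
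10. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
11. V. Guruswami. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. *Algorithmica* 38, 2004.
12. C.-C. Huang. Classified stable matching. SODA 2010.
13. T. Kavitha, J. Mestre and M. Nasre. Popular mixed matchings. *Theoretical Computer Science* 412, 2011.
14. T. Király, L. C. Lau and M. Singh. Degree bounded matroids and submodular flows. *Combinatorica* 32, 2012.
15. D. Kunisky. The discrepancy of unsatisfiable matrices and a lower bound for the Komlós conjecture constant. *SIAM Journal on Discrete Mathematics* 37, 2023.
16. K. G. Larsen. Constructive discrepancy minimization with hereditary L2 guarantees. STACS 2019.
17. A. Levy, H. Ramadas and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. IPCO 2017.
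18. L. Li and A. Nikolov. On the gap between hereditary discrepancy and the determinant lower bound. *SIAM Journal on Discrete Mathematics* 38, 2024.
19. S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* 44, 2015.
20. M. Nasre, P. Nimbhorkar and N. Pulath. Dichotomy results for classified rank-maximal matchings and popular matchings. arXiv:1805.02851, 2018.
21. A. Newman, O. Neiman and A. Nikolov. Beck's three permutations conjecture: a counterexample and some consequences. FOCS 2012.
22. N. Olver and R. Zenklusen. Chain-constrained spanning trees. *Mathematical Programming* 167, 2018.
23. B. Saha and A. Srinivasan. A new approximation technique for resource-allocation problems. *Random Structures & Algorithms* 52, 2018.
24. G. S. Sankar, A. Louis, M. Nasre and P. Nimbhorkar. Matchings with group fairness constraints: online and offline algorithms. IJCAI 2021. arXiv:2105.09522.
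25. J. Spencer, A. Srinivasan and P. Tetali. The discrepancy of permutation families. Manuscript, 2001.
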